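# The Exact Price of Hypomonotonicity in Multi-Player Finite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $\mu$-hypomonotone game with concave utilities, the score-based dynamic IESL of Lu, Zhu and Zhao converges at every temperature $\epsilon>\mu$. Its limit has deviation at most $\epsilon\log|A|\sum_k\gamma^k$ from Nash equilibrium. We ask how far any efficient algorithm can improve this guarantee. When hypomonotonicity holds between all pairs of policies in the $\ell_1$ norm, and the number of actions is unrestricted, the threshold is exactly $4\mu$. For every $\delta>0$, reaching deviation $(4-\delta)\mu$ is PPAD-hard for games given by circuits and needs $2^{n^{\Omega(1)}}$ reward queries with $n$ players. This holds for one-step games whose number of actions depends only on $\delta$. Conversely, a best-response dynamic with inertia reaches $4\mu+\delta$ in polynomially many steps. When hypomonotonicity is assumed only about one rest point, the logarithm cannot be removed: reaching $(1-\delta)\epsilon\log|A|$ is PPAD-hard, even with three players and $\mu=0$.

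## 1 Introduction

### 1.1 Background

Computing a Nash equilibrium is PPAD-hard [5], while monotone games admit convergent learning dynamics. Hypomonotonicity interpolates between these cases by allowing monotonicity to fail by at most $\mu$ times a squared distance. Gao and Pavel [9] showed that enough entropy regularization compensates for this failure in normal-form games.

Lu, Zhu and Zhao [12] extended the approach to imperfect information with the dynamic IESL. Their analysis contains a trade-off. Convergence is guaranteed for temperatures $\epsilon>\mu$, but the bound on the deviation of the limit grows with $\epsilon$. Optimal tuning therefore guarantees a deviation of about $\mu\log|A|\sum_{k<T}\gamma^k$.

### 1.2 Recent Works

Exact convergence beyond monotonicity has been obtained under other assumptions. Gadjov and Pavel [8] combine hypomonotonicity with an inverse Lipschitz condition. Anagnostides et al. [2] give a polynomial-time algorithm under the Minty condition and apply it to harmonic games. Hypomonotonicity alone does not make the extragradient method converge [1].

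Tight inapproximability results are known for graphical games [6] and generalized circuits [11]. Games of bounded degree are $O(1)$-hypomonotone, so known reductions already make deviation $c\mu$ hard for some small constant $c$. Reductions with two actions cannot pass $c=\log 2$, because the guarantee of IESL already reaches that constant. We know of no earlier determination of the threshold.

### 1.3 Motivations & Contributions

We want to know how much of the trade-off belongs to IESL and how much belongs to the games. Our results are as follows.

- **Lower bound (Theorem 1).** Deviation $(4-\delta)\mu$ is intractable in globally $\mu$-hypomonotone games with sufficiently many actions, with $\mu$ measured in $\ell_1$. This is our main result.
- **Matching upper bound (Theorem 2).** Under global hypomonotonicity and concavity, deviation $4\mu+\delta$ is attainable for every horizon and number of actions.
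- **One rest point (Theorem 3).** Under the weaker hypothesis stated in [12], the bound $\epsilon\log|A|$ cannot be improved by any constant factor, unless PPAD is tractable.

The main obstacle is that composing hard gadgets adds their violations of monotonicity along with their regrets. We construct an amplification step that adds a fixed amount of regret while leaving $\mu$ almost unchanged. The step can be repeated until the regret is nearly $4\mu$.

The starting point of the reduction is Rubinstein's hard fixed-point problem [14]. Theorem 2 adapts the gap-descent argument of Marcotte [13] and Hofbauer and Sandholm [10], using regret-dependent speeds as in Zusai [15]. The side bets in Theorem 3 are inspired by the kibitzer of Borgs et al. [4].

## 2 Preliminaries

### 2.1 Game Description & Useful Notations

We use the model of [12]: a finite partially observable stochastic game with $n$ players, action set $A$, horizon $T$ and discount factor $\gamma$. Players remember their own observations and actions. A policy $\pi$ assigns a distribution $\pi_x\in\Delta(A)$ to each information set $x$. The vector $w_x(\pi)\in\mathbb R^A$ lists the expected advantages of the actions, conditional on reaching $x$.

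IESL moves a score vector toward $w(\pi)$ and plays its softmax at temperature $\epsilon$. Its rest points therefore induce the policies with $\pi_x\propto\exp(w_x(\pi)/\epsilon)$.

The *deviation* of a policy is the largest gain that one player can obtain by changing its own policy. For $p\in\mathbb R^A$ and $z\in\Delta(A)$, write
$$\operatorname{gap}(p,z)=\max_a p(a)-\langle p,z\rangle .$$

A *one-step game* has $T=1$ and no informative observations. Its rewards may depend on a hidden, uniformly random initial state. A *reward query* returns the rewards at one state and one joint action. The game is *succinct* if a Boolean circuit answers these queries.

### 2.2 Hypomonotonicity

**Definition 1.** Let $\nu_x$ be the number of histories in $x$. A game is *$\mu$-hypomonotone about $\pi'$* if every fully mixed $\pi$ satisfies
$$\sum_x\nu_x\langle \pi_x-\pi'_x,\;w_x(\pi)-w_x(\pi')\rangle\le\mu\sum_x\nu_x\|\pi_x-\pi'_x\|_1^2 .$$
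It is *globally $\mu$-hypomonotone* if this holds about every fully mixed $\pi'$.

Definition 7 of [12] does not name the norm. We use $\ell_1$, in which negative entropy is 1-strongly convex and which admits more games than the Euclidean norm. In a one-step game the weights cancel. Each utility is also linear in the player's own policy, so the concavity assumption of [12] holds.

### 2.3 Hard Fixed Points

Finite index sets carry the uniform measure. For real functions on such a set, $\|\cdot\|$ and $(\cdot,\cdot)$ denote the normalized $L^2$ norm and inner product. We use the following result, with the cube rescaled.

**Fact 1** (Rubinstein [14, Theorem 1.4 and Section 3]). *There are absolute constants $\Lambda\ge1$ and $\epsilon_0\in(0,1)$ with the following property. An End-of-Line instance on $\ell$-bit vertices yields a map $f:[-1,1]^m\to[-1,1]^m$, with $m=\operatorname{poly}(\ell)$, that is $\Lambda$-Lipschitz in $\|\cdot\|$. With oracle access to the instance, one can evaluate $f$ in polynomial time. One can also recover a solution from any $v$ with $\|f(v)-v\|\le2\epsilon_0$.*

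End-of-Line is PPAD-complete and needs $2^{\Omega(\ell)}$ randomized queries (see [3, 14]).

Fix such an $f$. Below, a *constant* is a quantity independent of $m$ and $f$. Let $\theta=1/(2\Lambda+2)$ and let $\Pi$ be the projection onto the cube. Define $\varphi(z)$ as the unique fixed point of the $\frac12$-contraction
$$v\mapsto\Pi\big(z+\theta(f(v)-v)\big).$$

Every map we construct uses $f$ only through polynomially many values of $\varphi$. An input is *unsolved* if each of these values $v$ has $\|f(v)-v\|>\epsilon_0$. Since $\varphi$ can be approximated by iteration, any other input yields an End-of-Line solution in polynomial time.

## 3 Game Construction

We first work with populations and replace them by individual players in Section 4.

**Definition 2.** A *field* is a map $P:\Delta(A)^\Omega\to(\mathbb R^A)^\Omega$. It is *regular* if $|\Omega|=m^{O(1)}$, it can be approximated in polynomial time, and $|A|$, its supremum and its $L^2$ Lipschitz constant are bounded by constants. It has *modulus $\lambda$* if
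$$\mathbb E\langle P(X)-P(X'),X-X'\rangle\le\tfrac\lambda4\,\mathbb E\|X-X'\|_1^2\qquad\text{for all }X,X'.$$
It *forces gap $g$* if every unsolved $X$ has a point $\omega$ with $\operatorname{gap}(P(X)(\omega),X(\omega))\ge g$.

Modulus $\lambda$ corresponds to $4\mu=\lambda$. Our goal is a field whose modulus and forced gap are both close to 1.

We verify moduli along segments. A dot denotes the derivative along a segment, and $D=\frac12\|\dot X\|_1$ is a function on $\Omega$. All our maps are Lipschitz, so modulus $\lambda$ is equivalent to $\mathbb E\langle\dot P,\dot X\rangle\le\lambda\|D\|^2$ almost everywhere on every segment.

### 3.1 Probes & Selectors

The first tool is a monotone map that is small on average but has a substantial effect somewhere.

**Lemma 1** (probe). *There is an absolute constant $\beta\in(0,1)$ such that, for every constant $\alpha>0$, there are a set $\Omega$ of size $m^{O(1)}$ and a map $F:\mathbb R^\Omega\to[-1,1]^\Omega$ with these properties:*

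1. *$F$ is monotone and 2-Lipschitz, and $\|F(\xi)\|^2\le\alpha$ for all $\xi$.*
2. *If $\xi$ is unsolved, then $\max_\omega(F(\xi)-\xi)(\omega)\ge\beta-\mathbb E\xi$.*

The second tool marks a sparse set on which a nonnegative function is not too large. Its Lipschitz constant does not depend on the sparsity. Put $K=\lceil4/\beta\rceil$.

**Lemma 2** (selector). *For every constant $\alpha>0$, there are a set $\Omega$ of size $m^{O(1)}$ and a map $S:\mathbb R_{\ge0}^\Omega\to[0,1]^\Omega$ with these properties:*

1. *$\|S(b)-S(b')\|\le2\|\min(b,K)-\min(b',K)\|$.*
2. *The set $\{S(b)>0\}$ has measure at most $\alpha$ and lies in $\{b<K\}$.*
3. *If $b$ is unsolved and $\mathbb Eb\le1$, then $S(b)$ equals 1 somewhere.*

The two lemmas are proved in Appendices A.1 and A.2.

### 3.2 Main Field

Fix $\delta\in(0,1)$ and a current gap $g\in[0,1-\delta]$. Set
$$\tau=\frac\delta4,\qquad J=\Big\lceil\frac{64K}\delta\Big\rceil,\qquad\kappa=\frac{\beta\tau^2}{4K^{J+1}},\qquad c=1-2\tau-g\ge2\tau .$$
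We will raise the gap by $\kappa$, which depends only on $\delta$.

Let $p$ be the current payoff vector of a population. Let $s$ be the indicator of a set of actions that contains a maximizer of $p$. For a state $X$ and a parameter $\rho>0$ with $\rho^2\le4\kappa$, define pointwise
$$y=\operatorname{gap}(p,X),\qquad t=\langle s,X\rangle,\qquad b=\frac{(g-y)_+}{4\kappa}+\frac{t^2}{\rho^2},\qquad\psi=y+(1-2\tau)t-t^2 .$$
Thus $b$ is small where the gap is not much below $g$ and the marked actions are rarely played.

The idea is to add the coordination payoff $ts$. Near $t=0$ and $y=g<1$, this makes the gap increase when the population moves toward its best response. A monotone force then suffices to raise the gap. The coordination payoff uses almost the whole modulus, so we switch it on in $J$ small steps.

Let $\Omega'=\Omega_1\times\dots\times\Omega_{J+1}$. The first $J$ factors carry selectors and the last carries a probe, all with parameter $\alpha$. A *level-$i$ cell* fixes the first $i$ coordinates, and $\mathbb E_i$ averages over such a cell. Define
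$$a_i=S(K^{-i}\mathbb E_ib),\qquad\bar a_i=a_1\cdots a_i,\qquad\Theta=\frac1J\sum_{i=1}^J\bar a_i,\qquad h=\tau F\Big(-\frac{\psi}{\tau c}\Big).$$
Here $S$ acts on the $i$th coordinate within each level-$(i-1)$ cell, and $F$ acts within each level-$J$ cell. The additional payoff is
$$H=\Theta\,t\,s+\bar a_J\,h\,G,\qquad G=(1-2\tau-2t)s-p. \tag{1}$$

**Lemma 3.** *Let $B\ge1$ and $\zeta>0$. For all small enough $\rho$, and then all small enough $\alpha$, the following hold whenever $\|p\|_\infty\le B$. The thresholds for $\rho$ and $\alpha$ are constants independent of the action set.*

1. *$H$ is bounded by $2+B$ and vanishes outside a set of measure at most $\alpha$.*
2. *If $X$ moves along a segment and $p$ along a Lipschitz path, then almost everywhere*
$$\mathbb E\langle\dot H,\dot X\rangle\le(1+\delta)\|D\|^2+\zeta\|\dot p\|_\infty^2 .$$
3. *If the input is unsolved and $\mathbb Eb\le K$, then $\operatorname{gap}(p+H,X)\ge g+\kappa$ somewhere.*

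The proof is in Appendix A.3.

### 3.3 Amplification

We now split every population of an existing field and apply (1) to a sparse part of it. The old field depends only on population means, so its violation of monotonicity can be charged to the remaining part. As a result, the two moduli combine as a maximum, up to a small error.

**Lemma 4.** *Suppose a regular field has modulus $\lambda\ge1+\delta$ and forces gap $g\in[0,1-\delta]$. For every constant $\zeta>0$, there is a regular field that has modulus $\lambda+\zeta$ and forces gap $g+\kappa$.*

The proof is in Appendix A.4. Start with the zero field and apply Lemma 4 at most $\lceil1/\kappa\rceil$ times, with $\zeta=\delta/\lceil1/\kappa\rceil$. This gives the field we need.

**Corollary 1.** *For every $\delta\in(0,1)$, some regular field has modulus $1+2\delta$ and forces gap $1-\delta$.*

## 4 Threshold Analysis

### 4.1 Lower Bound under Global Hypomonotonicity

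**Theorem 1.** *For every $\delta\in(0,1)$, there are constants $d$ and $\mu>0$ with the following property. Consider globally $\mu$-hypomonotone one-step games with $n$ players, $d$ actions and rewards in $[0,1]$. Finding a policy of deviation at most $(4-\delta)\mu$*

1. *is PPAD-hard for succinct games, and*
2. *requires $2^{n^{\Omega(1)}}$ reward queries for any randomized algorithm with success probability $2/3$.*

The proof is in Appendix A.5. Duplicating actions and scaling rewards extend the theorem to every larger $d$ and every smaller $\mu$.

### 4.2 A Matching Dynamic

We first observe that the concavity assumption of [12] removes the horizon from the problem.

**Lemma 5.** *Suppose each utility is concave in the player's own policy. Then the deviation of $\pi$ is at most the largest value of $\operatorname{gap}(w_x(\pi),\pi_x)$ over the initial information sets $x$. In particular, every IESL rest point has deviation at most $\epsilon\log|A|$.*

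Keep all later decisions uniform. At the initial information sets, start from the uniform policy, put $\epsilon=\delta/(2\log|A|)$, and iterate
$$\pi_x\leftarrow\pi_x+\eta\,r_x(q_x-\pi_x), \tag{2}$$
where
$$q_x\propto e^{w_x/\epsilon},\qquad\hat g_x=\epsilon\log\sum_ae^{w_x(a)/\epsilon}-\langle w_x,\pi_x\rangle,\qquad r_x=\big(\hat g_x-4\mu-\tfrac\delta2\big)_+ .$$
A player moves only while its regret exceeds $4\mu$. Let $\nu_*=\min_x\nu_x/\sum_x\nu_x$, with $x$ ranging over the initial information sets.

**Theorem 2.** *Let a globally $\mu$-hypomonotone game have returns in $[0,1]$ and utilities concave in each player's own policy. For $\delta\in(0,1)$ and a suitable $\eta$, iteration (2) reaches deviation at most $4\mu+\delta$ within $O(n^2\nu_*^{-2}\delta^{-7}\log|A|)$ evaluations of $w$. For one-step games, it can be implemented with reward queries in randomized time $\operatorname{poly}(n,|A|,1/\delta)$.*

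Both statements are proved in Appendix A.6. Theorems 1 and 2 together identify the constant 4, which is the squared $\ell_1$ diameter of the simplex.

### 4.3 Hypomonotonicity about One Rest Point

The convergence theorem of [12] assumes hypomonotonicity only about the rest point. Under that assumption, the bound in Lemma 5 is optimal, including its leading constant.

**Theorem 3.** *For every $\delta\in(0,1)$, the following problem is PPAD-hard. The input is a three-player one-step game, given by its payoff table with entries in $[0,1]$, and a temperature $\epsilon$. The game is promised to be 0-hypomonotone about the policy of an IESL rest point at temperature $\epsilon$. The task is to find a policy of deviation at most $(1-\delta)\epsilon\log|A|$.*

The proof is in Appendix A.7. In these instances $|A|$ grows with the input and $\epsilon$ is inverse polynomial.

## 5 Conclusion

### 5.1 Overview

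The trade-off found for IESL reflects a computational barrier. Under concavity, its horizon factor is unnecessary. Its factor $\log|A|$ is necessary when hypomonotonicity is known only about one rest point. Under global $\ell_1$ hypomonotonicity, that factor can be replaced by any constant above 4, and no constant below 4 is attainable efficiently for all action sets.

### 5.2 Limitation & Future Work

The number of actions in Theorem 1 grows rapidly as $\delta\to0$, and we do not determine the threshold for a fixed action set. The constant in that theorem is specific to the $\ell_1$ norm. The query bound concerns rewards and does not cover an oracle for exact expectations. Finally, the construction forces large regret on only a small fraction of the players, so the threshold for NashConv divided by $n$ remains open.

## References

[1] K. Alomar and T. Chavdarova. On the hypomonotone class of variational inequalities. arXiv:2410.09182.

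[2] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

[3] Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.

[4] C. Borgs, J. Chayes, N. Immorlica, A. Kalai, V. Mirrokni and C. Papadimitriou. The myth of the folk theorem. *STOC*, 2008.

[5] X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.

[6] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Tight inapproximability for graphical games. *AAAI*, 2023.

[7] D. Gale, H. W. Kuhn and A. W. Tucker. On symmetric games. *Contributions to the Theory of Games I*, 1950.

[8] D. Gadjov and L. Pavel. On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information. arXiv:2104.11096.

[9] B. Gao and L. Pavel. On passivity, reinforcement learning, and higher order learning in multiagent finite games. *IEEE Trans. Automatic Control*, 2021.

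[10] J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *J. Economic Theory*, 2009.

[11] P. Kanellopoulos and T. Melissourgos. Tight inapproximability for generalized circuits. arXiv:2610.26772.

[12] R. Lu, Y. Zhu and D. Zhao. Score-based equilibrium learning in multi-player finite games with imperfect information. arXiv:2306.00350.

[13] P. Marcotte. A new algorithm for solving variational inequalities with application to the traffic assignment problem. *Mathematical Programming*, 1985.

[14] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016. arXiv:1606.04550.

[15] D. Zusai. Tempered best response dynamics. *Int. J. Game Theory*, 2018.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $v=\varphi(z)$ and $v'=\varphi(z')$. The projection is firmly nonexpansive and $\theta(f-\mathrm{id})$ is $\frac12$-Lipschitz. Hence
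$$(v-v',z-z')\ge\tfrac12\|v-v'\|^2. \tag{3}$$
Put $e=f(v)-v$. The projection inequality, tested at $f(v)$, gives $(v-z,e)\ge\theta\|e\|^2$. Since $|e_j|\le2$,
$$\|e\|>\epsilon_0\quad\Longrightarrow\quad\frac1m\sum_j|v_j-z_j|\ge\frac{\theta\epsilon_0^2}2=:2\beta. \tag{4}$$

Let $\Omega$ be the leaves of a tree of depth $R=\lceil1/\alpha\rceil$. Each internal node $u$ has children $(u,j,\pm)$ for $j\in[m]$. Write $\xi_u$ for the mean of $\xi$ below $u$, and set
$$z^u_j=\tfrac R2(\xi_{u,j,+}-\xi_{u,j,-}).$$
Label the edge to $(u,j,\pm)$ with $\pm\varphi(z^u)_j/R$. Let $F(\xi)(\omega)$ be the sum of the labels on the path to $\omega$.

The labels are martingale differences bounded by $1/R$. Thus $|F|\le1$ and $\|F\|^2\le1/R$. Write $\Delta$ for the difference between two inputs. By (3) and orthogonality,
$$(\Delta F,\Delta\xi)=\frac1{R^2}\sum_{r<R}\ \mathop{\mathbb E}_{\operatorname{depth}u=r}(\Delta\varphi(z^u),\Delta z^u)\ge\tfrac12\|\Delta F\|^2 .$$
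So $F$ is monotone and 2-Lipschitz.

For a child $(u,j,\pm)$, let $d_{j,\pm}$ be its edge label minus $\xi_{u,j,\pm}-\xi_u$. These numbers have mean zero, and
$$d_{j,+}-d_{j,-}=\tfrac2R(\varphi(z^u)_j-z^u_j).$$
If $\xi$ is unsolved, (4) shows that their mean absolute value is at least $2\beta/R$. One of them is therefore at least $\beta/R$. Following such children from the root leads to a leaf with $F-(\xi-\mathbb E\xi)\ge\beta$. ∎

### A.2 Proof of Lemma 2

Take a probe with parameter $\alpha\beta^2/16$. Put $\xi=\min(b,K)/K$, and let $S(b)$ be
$$\tfrac2\beta(F(\xi)-\xi)-\tfrac12$$
clipped to $[0,1]$. Its Lipschitz constant in $\min(b,K)$ is at most $6/(\beta K)\le2$.

Where $S>0$ we have $F>\xi+\beta/4$. This forces $b<K$ and $F>\beta/4$, so Markov's inequality gives property 2. If $b$ is unsolved and $\mathbb Eb\le1$, some point has $F-\xi\ge\beta-1/K\ge3\beta/4$. At that point $S=1$. ∎

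### A.3 Proof of Lemma 3

Let $U_i=\{\bar a_i>0\}$, with $\bar a_0=1$ and $U_{J+1}=\emptyset$. These sets decrease. For $1\le i\le J$, the set $U_i$ has relative measure at most $\alpha$ in each level-$(i-1)$ cell, and $\mathbb E_ib<K^{i+1}$ on it.

**Property 1.** The field $H$ vanishes off $U_1$. The bound follows from $|h|\le\tau\le\frac14$.

**Property 2.** Put $N^2=\|D\|^2+\|\dot p\|_\infty^2$. Let $C$ denote constants that may depend on $B,\delta,\rho$, but not on $\alpha$ or the action set. We have
$$|\dot t|\le D,\qquad\|\dot y\|\le4BN,\qquad\dot\psi=\langle G,\dot X\rangle+e\quad\text{with }|e|\le2\|\dot p\|_\infty .$$
By Lemmas 1 and 2, the derivatives of $h$ and of each $\bar a_i$ have norm at most $CN$. Differentiating (1) gives
$$\langle\dot H,\dot X\rangle=(\Theta-2\bar a_Jh)\dot t^2+\dot\Theta\,t\dot t+\bar a_J\dot h\dot\psi-\bar a_J\big(\dot he+h\langle\dot p,\dot X\rangle\big)+\dot{\bar a}_Jh\langle G,\dot X\rangle .$$

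Four of these five terms are bounded directly.

- The first is at most $(1+2\tau)D^2$.
- The third has nonpositive mean in every level-$J$ cell, because $F$ is monotone and $c>0$.
- The fourth has mean at most $C\sqrt\alpha N^2$, because $\bar a_J$ is supported on measure at most $\alpha$ and $\dot p$ is constant on $\Omega'$.
- The fifth has mean at most $C\sqrt\alpha N^2$, because $\dot{\bar a}_J$ is constant on level-$J$ cells and $\mathbb E_Jh^2\le\alpha$.

For the second term, write $\dot{\bar a}_i=\bar a_{i-1}\dot a_i+\dot{\bar a}_{i-1}a_i$. The factor $\dot{\bar a}_{i-1}$ is constant on level-$(i-1)$ cells, and $\mathbb E_{i-1}a_i^2\le\alpha$. So the latter summand contributes at most $C\sqrt\alpha N^2$.

It remains to bound $I_i=\mathbb E[\bar a_{i-1}\dot a_i\,t\dot t]$. Put
$$V_i=U_{i-1}\cap\{\mathbb E_ib\le K^{i+1}\},\qquad M_i=\mathbf 1_{V_i}\,\mathbb E_i[tD].$$
On $V_i$ we have $\mathbb E_it^2\le\rho^2K^{i+1}$. Hence $\|M_i\|\le\rho K^iN$.

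Since $a_i\ge0$, its derivative vanishes wherever $a_i=0$ and the derivative exists. Thus $\bar a_{i-1}\dot a_i$ is supported on $V_i$. Property 1 of Lemma 2, applied in each level-$(i-1)$ cell of $U_{i-1}$, gives
$$\|\bar a_{i-1}\dot a_i\|\le2K^{-i}\big\|\mathbf 1_{V_i}\mathbb E_i|\dot b|\big\|\le2K^{-i}\Big(\frac{2\|M_i\|}{\rho^2}+\frac{BN}\kappa\Big).$$
Therefore
$$I_i\le\frac{4\|M_i\|^2}{\rho^2K^i}+\frac{2B\rho}\kappa N^2. \tag{5}$$

Split $\mathbb E_i[tD]$ according to membership in $U_{i+1}$. We have $\mathbb E_i[t^2\mathbf 1_{U_{i+1}}]\le\alpha\rho^2K^{i+2}$. Cauchy–Schwarz on the two parts yields
$$\|M_i\|^2\le2\rho^2K^{i+1}\Big(\mathbb E\big[D^2\mathbf 1_{U_{i-1}\setminus U_{i+1}}\big]+\alpha K\|D\|^2\Big).$$
Each point lies in at most two of the sets $U_{i-1}\setminus U_{i+1}$. Averaging (5) over $i$ and adding the other terms gives
$$\mathbb E\langle\dot H,\dot X\rangle\le\Big(1+2\tau+\frac{16K}J\Big)\|D\|^2+\Big(\frac{2B\rho}\kappa+C\sqrt\alpha\Big)N^2 .$$
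The first coefficient is at most $1+3\delta/4$. Choose $\rho$ and then $\alpha$ so that the second is at most $\min(\zeta,\delta/4)$.

**Property 3.** Consider a level-$(i-1)$ cell in which $b$ has mean at most $K^i$. By Lemma 2, it contains a level-$i$ cell where $a_i=1$ and $b$ has mean at most $K^{i+1}$. By induction we reach a level-$J$ cell with $\Theta=\bar a_J=1$ and
$$\mathbb E_J\psi\ge g-\mathbb E_J[(g-y)_++t^2]\ge g-4\kappa K^{J+1}\ge g-\tfrac12\beta\tau c .$$
Lemma 1 gives a point of this cell with
$$\psi+ch\ge\mathbb E_J\psi+\beta\tau c\ge g+\tfrac12\beta\tau c. \tag{6}$$

At this point, switch to a marked maximizer of $p$. The gain under the payoff $p+H$ is
$$(1-h)y+\big(t+h(1-2\tau-2t)\big)(1-t)=g+(1-h)(\psi-g)+ch+t\big(2\tau-h(2-t)\big).$$
The last term is nonnegative because $|h|\le\tau$. By (6), the gain is at least
$$g+\tfrac12(1-h)\beta\tau c+ch^2\ge g+\tfrac14\beta\tau c\ge g+\kappa .\qquad∎$$

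### A.4 Proof of Lemma 4

Let the given field $P$ on $(\Omega,A)$ be bounded by $B\ge1$. We choose constants in the order $\zeta',\rho,Q,\alpha_0,\alpha$. Lemma 3 is applied with $\zeta'$ in place of $\zeta$. We take $Q=\lceil4/\rho^2\rceil$ and require
$$Q\alpha_0<\min\Big(\frac1{8K},\frac\kappa{2B}\Big).$$

**Construction.** The new action set is $A\times[Q]$. The new index set is $\Omega\times\Omega_0\times\Omega'$, where $\Omega_0$ carries a selector with parameter $\alpha_0$. A *block* fixes $\omega\in\Omega$.

For a new state $X$, let $\bar X(\omega)$ be the block mean of its $A$-marginal. In that block put $p=P(\bar X)(\omega)$, regarded as a payoff that ignores the coordinate in $[Q]$. Let $s^q$ indicate the actions whose second coordinate is $q$. Each $s^q$ marks a maximizer of $p$.

On every copy of $\Omega'$, define $t^q,b^q,H^q$ from $(p,s^q)$ as in Section 3.2. Let $\mathbb E'$ average over $\Omega'$. Within each block, define successively for $q=1,\dots,Q$
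$$\phi^q=S\Big(\mathbb E'b^q+2K\sum_{q'<q}\phi^{q'}\Big),\qquad\chi^q=(2\phi^q-1)_+ .$$
Where $\phi^q>0$, every earlier $\phi^{q'}$ is below $\frac12$. The functions $\chi^q$ therefore have disjoint supports. The union $U$ of these supports has measure at most $Q\alpha_0$ in each block. The new field is
$$P'=p+\sum_q\chi^qH^q .$$
It is regular, because conditional means, cellwise applications of Lipschitz maps, and products of bounded Lipschitz maps all preserve constant $L^2$ Lipschitz bounds.

**Gap.** If $X$ is unsolved, some block has $\mathbb Ey\ge g$. Work in that block.

Suppose first that $\mathbb E(y-g-\kappa)_+>\kappa$. Since $y\le2B$, the set $\{y>g+\kappa\}$ has measure at least $\kappa/(2B)$. It contains a point outside $U$. There $P'=p$, and the gap exceeds $g+\kappa$.

Otherwise $\mathbb E(g-y)_+\le\mathbb E(y-g)_+\le2\kappa$. Some $q$ has $\mathbb E(t^q)^2\le\mathbb Et^q\le1/Q$, so $\mathbb Eb^q\le\frac34$. The input of the $q$th selector then has mean at most $\frac34+2KQ\alpha_0\le1$. Hence some copy of $\Omega'$ has $\chi^q=1$ and $\mathbb E'b^q<K$. On that copy $P'=p+H^q$, and Lemma 3 gives a gap of at least $g+\kappa$.

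**Modulus.** We bound the three parts of
$$\dot P'=\dot p+\sum_q\chi^q\dot H^q+\sum_q\dot\chi^qH^q .$$
Within a block, Cauchy–Schwarz gives
$$\tfrac12\|\dot{\bar X}\|_1\le\mathbb ED\le(\mathbb E[D^2\mathbf 1_{U^c}])^{1/2}+(Q\alpha_0\,\mathbb ED^2)^{1/2}.$$
Averaging over blocks and using the modulus of $P$,
$$\mathbb E\langle\dot p,\dot X\rangle\le\lambda\,\mathbb E[D^2\mathbf 1_{U^c}]+3\lambda\sqrt{Q\alpha_0}\,\|D\|^2 .$$

Regularity gives $\mathbb E\|\dot p\|_\infty^2\le L^2\|D\|^2$ for a constant $L$ that depends only on $P$. By Lemma 3 and disjointness of the supports, the second part contributes at most
$$(1+\delta)\,\mathbb E[D^2\mathbf 1_U]+\zeta'L^2\|D\|^2 .$$

Each $\dot\chi^q$ is constant on copies of $\Omega'$ and has norm at most $C\|D\|$, where $C$ is independent of $\alpha$. By property 1 of Lemma 3, the third part contributes at most $C'\sqrt\alpha\,\|D\|^2$, with $C'$ also independent of $\alpha$.

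Since $\lambda\ge1+\delta$, the two main terms sum to at most $\lambda\|D\|^2$. Choosing $\zeta'$, $\alpha_0$ and $\alpha$ small, in the stated order, makes each of the three errors at most $\frac\zeta3\|D\|^2$. ∎

### A.5 Proof of Theorem 1

It suffices to prove the theorem with $4-20\delta$ in place of $4-\delta$, for small rational $\delta$. Take $P$ from Corollary 1, with $d$ actions.

**Smoothing.** Let $Z$ be a random state whose first $d-1$ coordinates at every $\omega$ are independent and uniform on $[0,1/d]$. Put
$$\bar P(X)=\mathbb E_ZP\big((1-\vartheta)X+\vartheta Z\big).$$
This field also has modulus $1+2\delta$. For some $\vartheta=1/\operatorname{poly}(m)$, it differs from $P$ by at most $\delta/8$ in every entry.

The almost-everywhere derivative of $P$ is polynomially bounded. Translating $X$ changes the law of the argument, in total variation, by at most a polynomial times the translation. Hence the Jacobian $\nabla\bar P$ is polynomially bounded and has a polynomial Lipschitz constant.

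**The game.** Place $M$ players at each $\omega$, so that $n=M|\Omega|$. Let $\hat X$ record their empirical action distributions. The hidden state is $Z$. Player $i$, located at $\omega_i$ and playing $a_i$, receives
$$P\big((1-\vartheta)\hat X+\vartheta Z\big)(\omega_i)(a_i).$$

For a policy $\pi$, let $X$ record the population means and let $v_i$ be the vector of player $i$'s action values. Write $e_M$ for any quantity bounded in absolute value by $\operatorname{poly}(m)/\sqrt M$. By independence, the expected distance from $\hat X$ to $X$ is $e_M$, even with two players' actions fixed. Thus
$$v_i=\bar P(X)(\omega_i)+e_M. \tag{7}$$

Changing one player's action moves $\hat X$ by $O(1/M)$. Let $z_j$ be a tangent direction for player $j\ne i$. The derivative of $v_i$ in that direction is therefore
$$\tfrac1M\Big(\nabla\bar P(X)[z_j\text{ placed at }\omega_j](\omega_i)+e_M\|z_j\|_1\Big).$$
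Pair this with $z_i$ and sum over $i\ne j$. Each missing diagonal term is at most $\operatorname{poly}(m)\|z_i\|_1^2/M$ in absolute value. Also $(\sum_i\|z_i\|_1)^2/M\le|\Omega|\sum_i\|z_i\|_1^2$. Writing $\bar z$ for the population means of the directions, we obtain
$$\sum_i\langle z_i,\dot v_i\rangle\le n\,\mathbb E\langle\bar z,\nabla\bar P(X)\bar z\rangle+e_M\sum_i\|z_i\|_1^2\le\Big(\frac{1+2\delta}4+e_M\Big)\sum_i\|z_i\|_1^2 .$$
Choose $M=\operatorname{poly}(m)$ so that the errors here and in (7) are at most $\delta/8$.

**Discretization.** Put $Z$ on a fine dyadic grid and round the rewards, so that the expected reward at every joint action changes by at most $\delta/(8n)$. This changes the hypomonotonicity constant by at most $\delta/8$. The resulting game is succinct and globally $\mu_0$-hypomonotone, with $\mu_0=(1+3\delta)/4$.

**Decoding.** Suppose $X$ is unsolved. Then some population has gap at least $1-\delta$ under $P$. The gap is affine in its second argument, and the action values of that population's players are within $3\delta/8$ of $P(X)(\omega)$. So one of these players has regret above $1-2\delta$.

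Since $(4-20\delta)\mu_0\le1-2\delta$, every policy of deviation at most $(4-20\delta)\mu_0$ yields an End-of-Line solution. The rewards are bounded by a constant. Rescaling them to $[0,1]$ preserves the ratio and gives a constant $\mu$. This proves PPAD-hardness.

Each reward query, and the final decoding, uses polynomially many End-of-Line queries. Since $n=\operatorname{poly}(\ell)$, the query bound follows. ∎

### A.6 Proofs of Lemma 5 and Theorem 2

**Lemma 5.** We may assume $|A|\ge2$. Fix the policies of the other players. Then
$$u^i=\sum_x\Pr(x)\sum_a\pi_x(a)\,v_x(a),$$
where $x$ ranges over player $i$'s initial information sets. The value $v_x(a)$ depends on $i$'s policy only through the decisions that follow $(x,a)$. These sets of decisions are disjoint for different pairs $(x,a)$.

The Hessian of $u^i$ on the tangent space is negative semidefinite, and its block for the initial decisions is zero. Its mixed block between initial and later decisions must then be zero. Differentiate first in the direction $e_a-e_{a'}$ at $x$, and then in a decision that follows $(x,a)$. This shows that $v_x(a)$ does not depend on $i$'s policy.

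The best gain of player $i$ is therefore $\sum_x\Pr(x)\operatorname{gap}(v_x,\pi_x)$, and $w_x$ differs from $v_x$ by a constant vector. Finally, a softmax at temperature $\epsilon$ has gap at most $\epsilon\log|A|$. ∎

**Theorem 2.** Iteration (2) is unchanged if $w_x$ is replaced by $v_x\in[0,1]^A$. In this proof, $\mathbb E$ averages over the initial information sets with weights proportional to $\nu_x$. The standard softmax inequalities give
$$\operatorname{gap}(v_x,\pi_x)\le\hat g_x\le\langle v_x,q_x-\pi_x\rangle+\tfrac\delta2 .$$
Thus $0\le r_x\le1$. Moreover, $\langle v_x,q_x-\pi_x\rangle\ge r_x+4\mu$ whenever $r_x>0$.

Put $z=r(q-\pi)$, so that $\|z_x\|_1\le2r_x$. Let $\Delta v$ be the change in $v$ during one step. Then $\|\Delta v_x\|_\infty\le2n\eta$, and hypomonotonicity gives
$$\mathbb E\langle\Delta v,z\rangle\le4\mu\eta\,\mathbb Er^2 .$$
The change in $\hat g_x$ is $O(n\eta)$. By Taylor's theorem it equals
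$$\langle\Delta v_x,q_x-\pi_x\rangle-\eta\langle v_x,z_x\rangle+O(n^2\eta^2/\epsilon).$$
Hence $V=\frac12\mathbb Er^2$ changes by at most
$$4\mu\eta\,\mathbb Er^2-\eta\,\mathbb E[r^2(r+4\mu)]+O(n^2\eta^2/\epsilon)=-\eta\,\mathbb Er^3+O(n^2\eta^2/\epsilon).$$

Take $\eta$ to be a small absolute multiple of $\epsilon\nu_*\delta^3/n^2$. While some $r_x$ exceeds $\delta/4$, each step lowers $V\in[0,\frac12]$ by $\Omega(\epsilon\nu_*^2\delta^6/n^2)$. Within the stated number of steps, all gaps are therefore at most $4\mu+3\delta/4$. Lemma 5 gives the deviation bound.

In a one-step game, $\nu_*=1/n$. Both the update and $V$ have polynomial Lipschitz constants. Estimates of $v$ to inverse-polynomial accuracy therefore preserve the decrease and the stopping test, and sampling supplies them with high probability. ∎

### A.7 Proof of Theorem 3

By [5] and symmetrization [7], there is an integer $k_0$ for which the following problem is PPAD-hard: given $W\in[0,1]^{m\times m}$, find a distribution $x$ with $\operatorname{gap}(Wx,x)\le m^{-k_0}$. We may assume that $m$ is large. It suffices to prove the theorem with $1-3\delta$ in place of $1-\delta$, for $\delta<\frac13$.

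**The game.** Fix an integer $k\ge\max(k_0+6,1/\delta)$. Each player has $d=m^{k^2}$ actions. Of these, $2m^2$ are *active* and have the form $(a,j,\pm)$ with $a,j\in[m]$. The others are idle.

For a distribution $x_i$ on the active actions, let $\hat x_i$ be the marginal of $a$ and let $\tilde x_i$ be the mean of $\pm e_j$. With indices modulo 3, put
$$B_i=\hat x_i^{\top}W\hat x_{i+1},\qquad L_i=\langle\tilde x_i,\hat x_{i+1}-\hat x_{i+2}\rangle,$$
$$G_i=B_i-B_{i+1}+(m+1)(2L_i-L_{i+1}-L_{i+2}).$$
Set $G_i=0$ on pure profiles in which someone is idle, and extend trilinearly from pure profiles. Then $\sum_iG_i=0$.

Let $z$ be the distribution that gives each active action $r=m^{k^2-k}$ times the probability of an idle action. Put $c=m^{-k_0-2}$ and $\epsilon=c/\log r$. With $p_i$ the active mass of $\pi^i$, define
$$u^i(\pi)=cp_i+G_i(\pi^1-z,\pi^2-z,\pi^3-z).$$

At $(z,z,z)$, active actions are better than idle ones by exactly $c$. This policy is therefore induced by an IESL rest point. About it, the left side of Definition 1 equals $\sum_iG_i=0$, so the promise holds. Also $c\ge(1-\delta)\epsilon\log d$.

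The active mass of $z$ is at most $2m^{2-k}$. Dropping $z$ from the arguments of $G_i$ thus changes utilities by $O(m^{3-k})=o(c)$. A policy of deviation at most $(1-3\delta)\epsilon\log d$ consequently has deviation at most $(1-\delta)c$ for the utilities
$$cp_i+p_1p_2p_3\,G_i(x_1,x_2,x_3).$$
Here $x_i$ is $\pi^i$ conditioned on being active, and is arbitrary if $p_i=0$.

**Decoding.** Let $M_i$ be the maximum of $G_i$ over player $i$'s active actions, and put $d_i=\|\hat x_{i+1}-\hat x_{i+2}\|_\infty$.

Player $i$ can copy $\hat x_{i+1}$ and choose $(j,\pm)$ so that $L_i=d_i$. Then $L_{i+1}\le d_i$, $L_{i+2}=0$ and $B_i-B_{i+1}\ge-md_i$. Hence $M_i\ge d_i\ge0$.

Next, let $a$ maximize $(W\hat x_1)_a$. Sum the three unilateral deviations that replace $\hat x_i$ by $e_a$ and keep $\tilde x_i$. The terms $\langle\tilde x_j,e_a\rangle$ cancel, leaving
$$\sum_iM_i\ge3\operatorname{gap}(W\hat x_1,\hat x_1)-O(m)\max_id_i .$$
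Therefore $\operatorname{gap}(W\hat x_1,\hat x_1)\le O(m)\sum_iM_i$.

Since $M_i\ge0$, the regret of player $i$ is at least
$$c(1-p_i)+p_1p_2p_3(M_i-G_i).$$
Both terms are nonnegative. The deviation bound first gives $p_i\ge\delta$ for all $i$. Summing over $i$ then gives $\sum_iM_i\le3c/\delta^3$. Thus
$$\operatorname{gap}(W\hat x_1,\hat x_1)=O(mc/\delta^3)\le m^{-k_0}.$$
Finally, map the rewards affinely into $[0,1]$ and scale $\epsilon$ by the same factor. ∎
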